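# A Short Proof that Some Strongly Rayleigh Distributions Need Large Probabilistic Generating Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic generating circuits describe a distribution by computing its generating polynomial. Bläser (ICML 2023) constructed strongly Rayleigh distributions that have no such circuits of polynomial description size unless the polynomial time hierarchy collapses. We give a short and elementary proof of this theorem, for the same distributions. Real stability follows from the sign of one imaginary part. Hardness follows from one substitution, under which all terms cancel except those that come from matchings.

## 1. Introduction

A useful probabilistic model supports fast inference and gives small descriptions of many distributions. The probabilistic generating circuits (PGCs) of Zhang et al. (2021) do well in both respects. They have tractable marginals, and they subsume decomposable probabilistic circuits as well as determinantal point processes.

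Determinantal point processes belong to the class of strongly Rayleigh (SR) distributions (Borcea et al., 2009). Zhang et al. conjectured that small PGCs do not capture this whole class. Bläser (2023) confirmed this under a standard assumption. He defined an explicit family $\hat P_n$ of SR distributions and proved that PGCs of polynomial description size for $\hat P_n$ would imply $\mathsf{P}^{\#\mathsf{P}}\subseteq\mathsf{P/poly}$.

### 1.1. Our work

We prove the same statement for the same family. Its generating polynomial has one variable $z_e$ for each edge of a complete bipartite multigraph. Two observations about this polynomial suffice.

1. Up to normalization, it arises from the monomial $\prod_e z_e$ by applying operators of the form $1+\sum_{e\in I}\partial/\partial z_e$. A few lines show that these preserve real stability.
2. If the values $1/z_e$ sum to zero on each bundle of parallel edges, then it reduces to a sum over matchings. The number of perfect matchings of any given bipartite graph can then be read off from a single coefficient.

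The only results we use without proof are the theorems of Valiant and of Karp and Lipton, which the original proof uses too. Our argument also shows that two parallel edges per bundle are enough. This gives hard SR distributions on $2n^2$ variables in place of $n^2(n+2)$.

### 1.2. Previous work

The distributions and the overall plan are due to Bläser (2023). The plan is to count perfect matchings by taking the circuit as advice and evaluating it with modular arithmetic. For stability, he introduces auxiliary node variables and cites four closure properties, namely closure under products, the multi-affine part operator, specialization and inversion. For hardness, he uses one interpolation to pass from partial to total double functions, and a second one, over the edge multiplicity, to isolate perfect matchings. A further reduction removes the negative coefficients. We need none of these steps. We know of no other proof of his theorem.

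Our tools have classical origins. Lemma 4.1 is a special case of a result of Lieb & Sokal (1981), and we prove it by the logarithmic derivative argument behind the Gauss–Lucas theorem. Marcus et al. (2015) and Amini (2019) build stable polynomials with similar differential operators. The stability we need could also be deduced from the theorem of Heilmann & Lieb (1972); compare the transversal polynomials of Choe et al. (2004, Section 10).

The cancellation in Lemma 6.1 is in the spirit of Godsil & Gutman (1981), who obtain the matching polynomial by averaging over signs. It produces a matching polynomial with squared edge weights. Oliveira (2020) used the hardness of such a polynomial to prove conditional lower bounds for hyperbolicity cones. His polynomial is not multilinear, so it does not define an SR distribution. Finally, evaluating a PGC on univariate polynomials is how Zhang et al. (2021) compute marginals.

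### 1.3. Organisation of the paper

Section 2 fixes the model. Section 3 defines the distributions, and Section 4 shows that they are SR. Section 5 states the two facts we take from complexity theory. Section 6 contains the cancellation argument. The main result, Theorem 7.1 with Corollary 7.2, is proved in Section 7.

## 2. Generating circuits and strongly Rayleigh distributions

We identify a tuple of binary random variables indexed by a finite set $E$ with a random subset $X\subseteq E$. Its *generating polynomial* is the multilinear polynomial
$$\sum_{T\subseteq E}\Pr[X=T]\prod_{e\in T}z_e .$$

**Definition 2.1.** A *PGC* for a distribution is an arithmetic circuit that computes its generating polynomial from variables and rational constants, using weighted sums and products. Its *description size* is the length of its binary encoding, including the numerators and denominators of all constants and weights.

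Constants and weights may be negative, and there is no bound on the degrees of intermediate results.

**Definition 2.2.** A polynomial with real coefficients is *real stable* if it does not vanish at any point whose coordinates all have positive imaginary part. Distributions with a real stable generating polynomial are called *strongly Rayleigh*.

## 3. Graphs, selections, and their generating polynomials

Let $U$ and $V$ be disjoint sets of $n$ nodes each. We regard a bipartite graph as a set $G\subseteq U\times V$. A *matching* is a set $M\subseteq U\times V$ in which no two pairs share a node. It is *perfect* if $|M|=n$. We write $\operatorname{pm}(G)$ for the number of perfect matchings contained in $G$.

Let $d\ge 2$. The multigraph $K^{(d)}_{n,n}$ joins each pair $p\in U\times V$ by a *bundle* $B_p$ of $d$ parallel edges. Let $E$ be its edge set, let $N=|E|=dn^2$, and let $E(w)$ be the set of edges incident to the node $w$.

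**Definition 3.1.** A *selection* is an injective partial map $\varphi\colon U\cup V\to E$ with $\varphi(w)\in E(w)$ whenever $\varphi(w)$ is defined. That is, each node picks at most one incident edge, and no edge is picked twice. Let $S$ be the number of selections, and put
$$P_{n,d}(z)=\sum_{\varphi}\ \prod_{e\notin\operatorname{im}\varphi}z_e,\qquad \hat P_{n,d}=P_{n,d}/S. \tag{1}$$

Thus $\hat P_{n,d}$ is the generating polynomial of the set of edges left over by a uniformly random selection. Each node has at most $dn+1$ options, so $1\le S\le(dn+1)^{2n}$.

*Example 3.2.* For $n=1$ and $d=2$, one selection picks no edge, four pick one edge, and two pick both. Hence $P_{1,2}=z_1z_2+2z_1+2z_2+2$ and $S=7$.

*Remark 3.3.* The restrictions of a selection to $U$ and to $V$ form what Bläser (2023) calls a double function, together with a choice of edge copies.[^1] His signed polynomial is $DF^{(d)}_{n,n}(z)=\sum_\varphi\prod_{e\in\operatorname{im}\varphi}(-z_e)$. He takes $d=n+2$, replaces each $z_e$ by $-1/z_e$, multiplies by $\prod_e z_e$, and normalizes. His $\hat P_n$ is therefore our $\hat P_{n,n+2}$.

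[^1]: When both ends of a bundle pick from it, we count ordered pairs of distinct edges. So do Lemmas 6.4 and 6.5, Section 9 and Appendix A of Bläser (2023), while Equation (3) of that paper displays unordered pairs. The unordered reading only halves the last of the three factors in the proof of our Lemma 6.1, and hence the constant $\kappa$ in Lemma 6.2. Theorem 7.1 holds for it with the same proof.

## 4. Selection polynomials are stable

We write $\partial_e$ for $\partial/\partial z_e$.

**Lemma 4.1.** *Let $f$ be a multilinear real stable polynomial in the variables $z_e$, $e\in E$, and let $I\subseteq E$. Then $f+\sum_{e\in I}\partial_e f$ is multilinear and real stable.*

*Proof.* Only stability needs an argument. Fix a point $\zeta$ whose coordinates have positive imaginary part. Then $f(\zeta)\ne0$, and we put $r_e=\partial_ef(\zeta)/f(\zeta)$.

Since $f$ is multilinear, adding $h$ to the coordinate $\zeta_e$ changes the value of $f$ to $f(\zeta)(1+hr_e)$. If $r_e\neq0$, this vanishes for $h=-1/r_e$. Stability then forces $\Im(\zeta_e-1/r_e)\le0$. Hence $\Im(1/r_e)>0$, that is, $\Im(r_e)<0$.

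So $\sum_{e\in I}r_e$ is zero or has negative imaginary part. In particular, it differs from $-1$. The value of the new polynomial at $\zeta$ is $f(\zeta)\big(1+\sum_{e\in I}r_e\big)\neq0$. □

**Corollary 4.2.** *$\hat P_{n,d}$ is the generating polynomial of an SR distribution.*

*Proof.* We have
$$P_{n,d}=\prod_{w\in U\cup V}\Big(1+\sum_{e\in E(w)}\partial_e\Big)\ \prod_{e\in E}z_e .$$
Indeed, when we expand the product of operators, each node picks at most one incident edge. If some edge is picked twice, the term is zero. Otherwise the term is the product of the variables that were not picked, as in (1). The monomial $\prod_e z_e$ is real stable, so it remains to apply Lemma 4.1 once for each node. □

## 5. Complexity theory basics

The class $\mathsf{P}^{\#\mathsf{P}}$ consists of the languages decidable in polynomial time with an oracle for a function in $\#\mathsf{P}$. It contains $\mathsf{NP}$, because counting witnesses tells us whether there is one. The class $\mathsf{P/poly}$ consists of the languages decidable in polynomial time with a polynomially long advice string that depends only on the input length. We denote the polynomial time hierarchy by $\mathsf{PH}$.

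**Theorem 5.1** (Valiant, 1979). *Every function in $\#\mathsf{P}$ can be computed in polynomial time with an oracle for $G\mapsto\operatorname{pm}(G)$.*

**Theorem 5.2** (Karp & Lipton, 1980). *The inclusion $\mathsf{NP}\subseteq\mathsf{P/poly}$ implies $\mathsf{PH}=\Sigma_2$.*

## 6. Selection polynomials count perfect matchings

**Lemma 6.1.** *Let $z_e$, $e\in E$, be nonzero real numbers with $\sum_{e\in B_p}1/z_e=0$ for every $p\in U\times V$. Then*
$$P_{n,d}(z)=\Big(\prod_{e\in E}z_e\Big)\sum_{M}\ \prod_{p\in M}\Big(-\sum_{e\in B_p}z_e^{-2}\Big),$$
*where $M$ runs over all matchings in $U\times V$.*

*Proof.* Put $x_e=1/z_e$. Dividing $P_{n,d}(z)$ by $\prod_e z_e$ leaves $\sum_\varphi\prod_{e\in\operatorname{im}\varphi}x_e$. Group the selections according to which bundle, if any, each node picks from. Within a group, the choices in different bundles are independent. So the sum over the group is a product with one factor for each bundle $B_p$. This factor is

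- $1$, if neither end of $B_p$ picks from it;
- $\sum_{e\in B_p}x_e=0$, if exactly one end does;
- $\big(\sum_{e\in B_p}x_e\big)^2-\sum_{e\in B_p}x_e^2=-\sum_{e\in B_p}x_e^2$, if both ends do, since they pick different edges.

A group therefore contributes only if every bundle it uses is used by both ends. As each node uses at most one bundle, these groups correspond exactly to the matchings $M$. □

We now choose the values. In each bundle, put $c_e=-1$ for one edge and $c_e=d-1$ for the other $d-1$ edges. Then
$$\sum_{e\in B_p}c_e^{-1}=0\qquad\text{and}\qquad \sum_{e\in B_p}c_e^{-2}=\frac d{d-1}=:\kappa .$$
Let $C=\prod_{e\in E}c_e$, which is a nonzero integer. For a graph $G\subseteq U\times V$, let $Q_G\in\mathbb Z[t]$ be obtained from $P_{n,d}$ by the substitution
$$z_e=\begin{cases}c_e\,t&\text{if } e\in B_p \text{ with } p\in G,\\ c_e&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 6.2.** *The coefficient of $t^{d|G|-2n}$ in $Q_G$ equals $C(-\kappa)^n\operatorname{pm}(G)$. Here, coefficients of negative powers are read as zero.*

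*Proof.* Lemma 6.1 applies for every real $t\ne0$ and gives
$$Q_G(t)=C\sum_M(-\kappa)^{|M|}\,t^{\,d|G|-2|M\cap G|}.$$
A matching has at most $n$ pairs. So $|M\cap G|=n$ holds exactly when $M$ is a perfect matching contained in $G$. □

*Example 6.3.* For $d=2$, the substitution puts $(-t,t)$ on the bundles of $G$ and $(-1,1)$ on all others. If $n=2$ and $G=U\times V$, then $C=1$ and $Q_G=t^8-8t^6+8t^4$. The coefficient of $t^4$ is $(-2)^2\cdot2$, and $G$ has two perfect matchings.

## 7. Circuit lower bounds

It remains to compute $Q_G$ from a circuit. We work in a finite ring, so that intermediate results stay small.

**Theorem 7.1.** *Let $d=d(n)\ge2$ be polynomially bounded, for instance $d=2$ or $d=n+2$. If the SR distributions $\hat P_{n,d}$ have PGCs of description size polynomial in $n$, then $\mathsf{P}^{\#\mathsf{P}}\subseteq\mathsf{P/poly}$.*

*Proof.* We first compute $\operatorname{pm}(G)$ in polynomial time from $G$, $d$, $S$ and the PGC for $\hat P_{n,d}$. By (1) and (2), the polynomial $Q_G$ has degree at most $N$, and its coefficients have absolute value at most $Sd^N$. Let $D\geq 1$ be the product of all denominators in the circuit, and put
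$$q=2Sd^ND+1,\qquad R=(\mathbb Z/q\mathbb Z)[t]/(t^{N+1}).$$
The number $q$ has polynomially many bits, so arithmetic in $R$ takes polynomial time.

Since $q$ is coprime to $D$, the substitution (2) defines a ring homomorphism $\mathbb Z[1/D][z]\to R$. We evaluate the circuit gate by gate under this homomorphism and multiply the output by $S$. The result is the image of $Q_G$ in $R$. It determines $Q_G$, because $\deg Q_G\le N$ and all coefficients lie strictly between $-q/2$ and $q/2$. Lemma 6.2 now yields $\operatorname{pm}(G)$.

By Theorem 5.1, any language in $\mathsf{P}^{\#\mathsf{P}}$ is decided by a polynomial time machine with an oracle for $\operatorname{pm}$. On inputs of length $\ell$, its queries have at most $b(\ell)$ nodes on each side, for some polynomial $b$. As advice, we supply $d$, $S$ and the PGC for every $n\le b(\ell)$. This advice has polynomial length, and it lets us answer every query in polynomial time. □

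**Corollary 7.2.** *Unless $\mathsf{PH}=\Sigma_2$, the SR distributions $\hat P_{n,d}$ of Theorem 7.1 have no PGCs of polynomial description size. In particular, this holds for Bläser's family $\hat P_n=\hat P_{n,n+2}$.*

*Proof.* Such circuits would give $\mathsf{NP}\subseteq\mathsf{P}^{\#\mathsf{P}}\subseteq\mathsf{P/poly}$ by Theorem 7.1. Now apply Theorem 5.2. □

## References

Amini, N. Stable multivariate generalizations of matching polynomials. arXiv:1905.02264, 2019.

Bläser, M. Not all strongly Rayleigh distributions have small probabilistic generating circuits. In *Proceedings of the 40th International Conference on Machine Learning*, PMLR 202, 2023.

Borcea, J., Brändén, P., and Liggett, T. M. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22:521–567, 2009.

Choe, Y.-B., Oxley, J. G., Sokal, A. D., and Wagner, D. G. Homogeneous multivariate polynomials with the half-plane property. *Advances in Applied Mathematics*, 32:88–187, 2004.

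Godsil, C. D. and Gutman, I. On the matching polynomial of a graph. In *Algebraic Methods in Graph Theory*, volume I, pp. 241–249. North-Holland, 1981.

Heilmann, O. J. and Lieb, E. H. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25:190–232, 1972.

Karp, R. M. and Lipton, R. J. Some connections between nonuniform and uniform complexity classes. In *Proceedings of the 12th ACM Symposium on Theory of Computing*, pp. 302–309, 1980.

Lieb, E. H. and Sokal, A. D. A general Lee–Yang theorem for one-component and multicomponent ferromagnets. *Communications in Mathematical Physics*, 80:153–179, 1981.

Marcus, A. W., Spielman, D. A., and Srivastava, N. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182:327–350, 2015.

Oliveira, R. Conditional lower bounds on the spectrahedral representation of explicit hyperbolicity cones. In *Proceedings of the 45th International Symposium on Symbolic and Algebraic Computation*, pp. 396–401, 2020.

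Valiant, L. G. The complexity of computing the permanent. *Theoretical Computer Science*, 8:189–201, 1979.

Zhang, H., Juba, B., and Van den Broeck, G. Probabilistic generating circuits. In *Proceedings of the 38th International Conference on Machine Learning*, PMLR 139, pp. 12447–12457, 2021.
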